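# Sharp sample thresholds for Bayesian network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoshal and Honorio proved that recovering a random Bayesian network on $m$ nodes takes $\Omega(m)$ samples, and $\Omega(k\log(m/k))$ samples when in-degrees are at most $k$. We raise these bounds to $\Omega(m^2)$ and $\Omega(k^2\log(em/k))$ for every parameter map with bounded linear predictors. This covers their Gaussian, noisy-OR and logistic families. We then determine the sample complexity of networks in which each node responds to the average of its binary parents, as in their noisy-OR model. Under explicit conditions on the response function, recovery of a uniformly random DAG has a sharp threshold at $m^3\log m/\kappa$, with $\kappa$ in closed form, and the worst-case complexity at in-degree $k$ is $\Theta(k^3\log m)$. Layered networks need only $\Theta(k^2\log m)$ samples. Finally, we show that the earlier bounds cannot be improved in order without restricting the conditional distributions.

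## 1 Introduction

**Motivation.** The general benchmark for learning the directed acyclic graph (DAG) of a Bayesian network (BN) is Theorem 2 of Ghoshal and Honorio [1]. Draw the DAG uniformly from an ensemble $\mathcal G$, and suppose that each conditional distribution is within expected divergence $\Delta$ of the distribution of a parentless node. Their theorem says that order $\log|\mathcal G|/(m\Delta)$ samples are necessary. This is $m/\Delta$ for dense graphs and $k\log(em/k)/\Delta$ for sparse ones.

They obtained the same orders for layered ensembles, and concluded that an unknown ordering adds little difficulty. They posed sharp thresholds as an open problem.

**Contribution.** We keep their ensembles and their recovery criterion.

1. For every parameter map in their Gaussian, noisy-OR and logistic families, we improve the lower bound by a factor of order $m$ in the dense case and $k$ in the sparse case (Theorem 2).
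2. For averaging networks, the dense lower bound rises to $(1-\varepsilon)m^3\log m/\kappa$, and $(1+\varepsilon)m^3\log m/\kappa$ samples suffice (Theorem 3). In their noisy-OR model the converse holds for every failure probability $\theta$, and the upper bound for every $\theta\notin(0.56,0.58)$.
3. We find the orders of the layered and worst-case complexities of averaging networks. For dense graphs, an unknown ordering costs a factor of order $m$.
4. We show that a bound on $\Delta$ alone implies nothing of larger order than the result of [1] (Proposition 1).

## 2 Related Work

Gao, Tai and Aragam [2] established the minimax rate $k\log(m/k)$ for equal-variance Gaussian DAGs, with signal strength and conditioning held fixed. Shin et al. [3] give an efficient method within a logarithmic factor of that rate. Gao, Wang and Aragam [4] derive minimax rates for poly-forests from conditional independence testing.

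The closest result to our cubic bound is due to Daskalakis, Kandiros and Yao [5]. They show that ordering an equal-variance Gaussian DAG with edge weights $b$ can require $b^{-4}\log m$ samples. The observation that orientation can be a second-order effect is thus already present in their work. These papers treat worst cases, up to constants or larger factors. We know of no earlier sharp threshold for uniformly random DAGs of unknown order. Averaging interactions also appear in Chevallier, Löcherbach and Ost [6], who estimate an edge density from a time series.

Several of our tools are borrowed. Theorem 1 adapts the covering argument of Yang and Barron [7] and the change of measure of [8]. Lemma 3 uses Maurey's sampling argument [9], and the sharp converse uses the tilting of [10]. Coarse recovery followed by local refinement is familiar from block models [11], and peeling off sources from [12]. Steinsky [13] studied the proportion of essential DAGs without a degree bound. The recursions in Lemma 6 are of the kind used for urn processes [14]. Appendix A discusses undirected models.

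## 3 Preliminaries

For a DAG $G$ on $[m]$, let $\pi_j$ be the parent set of $j$ and $d_j=|\pi_j|$. A *root* has no parents. A set is *ancestral* if it contains the parents of its members. We write $\bar X_S=|S|^{-1}\sum_{a\in S}X_a$, and $[G]$ for the Markov equivalence class of $G$.

Two DAGs are equivalent exactly when they have the same skeleton and the same v-structures, meaning triples $a\to j\leftarrow b$ with $a,b$ nonadjacent [15]. A DAG is *essential* if $[G]=\{G\}$. This holds exactly when no edge $i\to j$ has $\pi_j=\pi_i\cup\{i\}$ [16].

Besides Hoeffding's inequality, we use two standard bounds.

- **Bernstein.** The mean of $n$ i.i.d. centered variables of variance at most $V$ and modulus at most $M$ is at least $x>0$ with probability at most $\exp(-nx^2/(2V+Mx))$.
- **Bonami** [17, Theorem 9.21]. A polynomial $F$ of degree $d$ in independent uniform signs has $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for $p\ge2$.

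## 4 Problem Formulation

Let $\mathcal G_{m,k}$ be the DAGs with in-degrees at most $k$, and $\widetilde{\mathcal G}_{m,k}$ the essential ones among them. The dense ensembles $\mathcal G_m$ and $\widetilde{\mathcal G}_m$ correspond to $k=m-1$.

The layered ensemble $\mathcal G^l_{m,k}$ has $l\ge2$ known layers of width $w=m/l$. Each node takes at most $k\le w$ parents from the layer above it. For the other ensembles we put $w=m$. Throughout, $k\ge4$, and $k$ may depend on $m$.

A parameter map assigns to each $G$ a law $P_G$ that factorizes over $G$. A decoder $\zeta$ receives a data set $\mathsf D\sim P_G^n$. For a fixed map, define

$$p_{\rm err}=\inf_\zeta\frac1{|\mathcal G|}\sum_{G\in\mathcal G}P_G^n\{\zeta(\mathsf D)\notin[G]\},\qquad p_{\max}=\inf_\zeta\max_{G\in\mathcal G}P_G^n\{\zeta(\mathsf D)\notin[G]\}.$$

The decoder may know the map. The error in [1] includes a supremum over priors on maps, so our lower bounds apply to it. Our upper bounds concern a known map and place no limit on computation.

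The positive constants $c,C$ may change from line to line. They are absolute, or depend only on the pair $(f,q)$ introduced below. Subscripts indicate further dependence.

## 5 Main Results

The proof in [1] compares every network with one reference law, that of the empty graph. We use many reference laws.

**Theorem 1 (Converse with many references).** *Let $G$ be uniform on $\mathcal G$, and let $(Q_h)_{h\in\mathcal H}$ be a finite family of laws.*

*(a) If the members of $\mathcal G$ are pairwise inequivalent and $|\mathcal H|<|\mathcal G|$, then*

$$1-p_{\rm err}\le\frac{n\,\mathbb E\min_h{\rm KL}(P_G\|Q_h)+\log2}{\log(|\mathcal G|/|\mathcal H|)}.$$

*(b) Give each $G$ a set $\mathcal N(G)\subseteq\mathcal H$, so that no $h$ is given to more than two members of one equivalence class. Let $\mathcal L=\sum_{h\in\mathcal N(G)}Q_h^n(\mathsf D)/P_G^n(\mathsf D)$. For every $K>0$,*

$$1-p_{\rm err}\le\Pr\{\mathcal L<K\}+\frac{2|\mathcal H|}{K|\mathcal G|}.$$

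*(c) In the setting of (b), suppose that $|\mathcal H|=|\mathcal G|$ and $\mathbb E_G[P_G/Q_h]\le e^\chi$ for all $h\in\mathcal N(G)$. For every $N\ge1$,*

$$1-p_{\rm err}\le\Pr\{|\mathcal N(G)|<N\}+3\sqrt{e^{n\chi}/N}.$$

Part (a) with $|\mathcal H|=1$ is the inequality behind Theorem 2 of [1]. Appendix B contains the proofs for this section.

**Enumerating DAGs.** The *canonical order* of a DAG repeatedly takes the smallest remaining label whose parents have all been taken.

**Lemma 1.** *Let $G$ be uniform on $\mathcal G_{m,k}$. Condition on its canonical order, and name the nodes by position. Then $\pi_1,\dots,\pi_m$ are independent. Each $\pi_t$ is uniform on the subsets of $[t-1]$ of size at most $k$, possibly conditioned to meet a given interval ending at $t-1$.*

*For $t\le k+1$, every subset therefore has at most twice its uniform probability, and every subset containing $t-1$ has at least its uniform probability.*

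**Lemma 2.** *For large $m$, $|\widetilde{\mathcal G}_{m,k}|\ge c|\mathcal G_{m,k}|$, and each ensemble satisfies $\log|\mathcal G|\ge c\,mk\log(ew/k)$.*

**Divergence Bounds.** We consider two classes of parameter maps.

**Assumption 1 (Bounded linear predictors).** Roots have a fixed law. Each other node $j$ has law $p(\cdot\mid\langle\beta_j,X_{\pi_j}\rangle)$ for a fixed family $p$, where

$${\rm KL}\big(p(\cdot\mid z)\,\|\,p(\cdot\mid z')\big)\le\gamma(z-z')^2,\qquad\|\beta_j\|_1\le W,\qquad\max_i\mathbb E_GX_i^2\le B.$$

The weights may depend arbitrarily on the whole graph.

**Lemma 3.** *Under Assumption 1, for each integer $0\le s\le w$ there is a family with $|\mathcal H|\le\big(1+\binom{2w+s}{s}\big)^m$ such that every $G$ has*

$$\min_h{\rm KL}(P_G\|Q_h)\le\frac{m\gamma BW^2}{\max(1,s)}.$$

**Assumption 2 (Averaging networks).** Variables take values in $\{0,1\}$. A root equals $1$ with probability $q\in(0,1)$. Any other node equals $1$ with conditional probability $f(\bar X_{\pi_j})$. The link $f:[0,1]\to(0,1)$ is $C^3$, with $f'>0$ and $\bar\lambda:=\max f'<1/2$.

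Let $\mu$ be the unique fixed point of $f$. Put $v=f(1-f)$ and $g=f'/v$, and define

$$\lambda=f'(\mu),\qquad\sigma^2=\mu(1-\mu),\qquad\omega=\frac{1-\lambda}{\sqrt{1-2\lambda}},$$

$$\kappa_1=g'(\mu)^2\sigma^6+\lambda^4,\qquad\kappa_2=\lambda^2(1+\omega^2),\qquad\kappa=\kappa_1+\kappa_2.$$

**Lemma 4 (Edge reversal).** *Under Assumption 2, let the DAG $H$ arise from $G$ by reversing $i\to j$, where $d_i\ge d$ and $d_j-1\ge d$ for some $d\ge1$. Put $A_i=\bar X_{\pi_i}$, $A_j=\bar X_{\pi_j\setminus\{i\}}$, $r_i=X_i-f(A_i)$ and $r_j=X_j-f(A_j)$. Then, uniformly in $X$,*

$$\log\frac{P_G}{P_H}=\frac{g(A_j)r_j(X_i-A_j)}{d_j}-\frac{g(A_i)r_i(X_j-A_i)}{d_i+1}+O(d^{-2}).$$

The two numerators coincide when $A_i=A_j=\mu$, and these averages typically lie within $O(d^{-1/2})$ of $\mu$. A reversal between nodes of similar degree therefore has divergence $O(d^{-3})$.

Our upper bounds for unknown order use two further conditions. Let $\rho(\alpha)=\max_{|x-y|\le\alpha}f'(x)/f'(y)$ and $L=\max|(\log f')''|$.

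- **(R)** $|\mathbb E_GX_j-q|$ is bounded away from zero over all DAGs $G$ and all non-roots $j$.
- **(C)** $\rho(1)^2(\bar\lambda+L/2)<1$.

**Theorem 2 (Quadratic bound for every parameter map).** *Under Assumption 1, let $\mathcal G$ be $\widetilde{\mathcal G}_{m,k}$ or $\mathcal G^l_{m,k}$, dense cases included. There are absolute constants $c,w_0$ such that $p_{\rm err}\ge1/2$ whenever $w\ge w_0$ and*

$$n\le c\,\frac{k^2\log(ew/k)}{\gamma BW^2}.$$

**Theorem 3 (Averaging networks).** *Under Assumption 2, fix $\varepsilon\in(0,1)$ and let $m\to\infty$.*

*(a) On $\mathcal G_{m,k}$ and $\widetilde{\mathcal G}_{m,k}$, $p_{\rm err}\to1$ if $n\le ck^2\log m$. The same holds if $k\to\infty$ and $n\le(1-\varepsilon)k^3\log k/\kappa$.*

*(b) Assume (R). On $\mathcal G_m$ and $\widetilde{\mathcal G}_m$, $p_{\rm err}\to0$ if $n\ge(1+\varepsilon)m^3\log m/\kappa$.*

*(c) On $\mathcal G^l_{m,k}$, $p_{\rm err}\to1$ if $n\le ck^2\log m$, and $p_{\max}\to0$ if $n\ge Ck^2\log m$. The upper bound also holds on $\mathcal G_{m,k}$ when a topological order is supplied.*

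*(d) On $\mathcal G_{m,k}$, $p_{\max}\to1$ if $n\le ck^3\log m$. Under (R) and (C), $p_{\max}\to0$ if $n\ge Ck^3\log m$.*

**Corollary 1 (Sharp threshold).** *Under Assumption 2 and (R), the error for a uniformly random DAG, or a uniformly random essential DAG, falls from $1-o(1)$ to $o(1)$ at*

$$n=(1+o(1))\,\frac{m^3\log m}{\kappa}.$$

**Remark 1.** Given the ordering, $O(m^2\log m)$ samples recover the same graph. For these networks the ordering is the dominant statistical cost, contrary to the conclusion drawn in [1].

| Setting | Dense | Sparse |
|---|---|---|
| Lower bound of [1] | $\Omega(m)$ | $\Omega(k\log(em/k))$ |
| Parity tables | $\Theta(m)$ | $\Theta(k\log(em/k))$ |
| Every map under Assumption 1 | $\Omega(m^2)$ | $\Omega(k^2\log(em/k))$ |
| Averaging, layered | $\Theta(w^2\log m)$ | $\Theta(k^2\log m)$ |
| Averaging, uniform DAG | $(1+o(1))m^3\log m/\kappa$ | $\Omega(k^2\log m+k^3\log k)$ |
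| Averaging, worst case | $\Theta(m^3\log m)$ | $\Theta(k^3\log m)$ |

*Table 1. Sample sizes with model constants fixed. Upper bounds for averaging networks are subject to the conditions in Theorem 3.*

## 6 Implications for Commonly Used Bayesian Networks

We take the four families of [1] in turn. The verifications are in Appendix C.

**Conditional Probability Table BNs.** For unrestricted tables, the order in [1] is attained.

**Proposition 1.** *There is a binary parameter map, with all table entries in $\{1/4,3/4\}$, for which $Ck\log(em/k)$ samples give $p_{\max}\to0$ on $\mathcal G_{m,k}$.*

Here $\Delta$ is an absolute constant. Any bound of larger order must therefore use more about the conditional distributions than $\Delta$.

**Gaussian BNs.** In [1], the conditional variance is $\varsigma^2/2$ and roots have mean $\nu$. The node in topological position $t$ has weights of Euclidean norm at most $(2(t-1))^{-1/2}$. For every choice of such weights, Theorem 2 requires

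$$\Omega\Big(\frac{\varsigma^2}{\varsigma^2+\nu^2}\,k^2\log\frac{ew}k\Big)$$

samples.

**Noisy-OR BNs.** The model of [1] is the averaging network with $f(x)=1-\theta^{1+x}$ and $q=\theta$. Assumptions 1 and 2 hold for every $\theta\in(0,1)$. Condition (R) holds for $\theta\notin(0.56,0.58)$, and (C) holds for $\theta\ge0.58$. The threshold is determined by

$$\mu=1-\theta^{1+\mu},\qquad\lambda=(1-\mu)\log(1/\theta),\qquad g'(\mu)=-\lambda\log(1/\theta)/\mu^2.$$

At $\theta=1/2$ it is approximately $10.1\,m^3\log m$.

**Remark 2.** The estimate $\Delta\le2|\log(\theta/(1-\theta))|$ in [1] cannot hold near $\theta=1/2$, because nodes still depend on their parents there. We compare with their general theorem at the true value of $\Delta$, which is a positive constant.

**Logistic Regression BNs.** For arbitrary weights of $\ell_1$ norm at most $W$, Theorem 2 gives $\Omega(k^2\log(ew/k)/W^2)$. This exceeds the bound of [1] by a factor of order $k/W$. Equal weights $W/d_j$ give an averaging network. It satisfies Assumption 2 and (R) for $0<W<2$, and (C) for $0<W\le1$.

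**Concluding Remarks.** For uniformly random sparse DAGs, parts (a) and (d) of Theorem 3 match in order when $k$ is bounded or $k\ge m^{\Omega(1)}$. The intermediate range remains open. We also do not know whether (R) and (C) can be removed.

## References

[1] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. AISTATS, 2017. arXiv:1601.07460.

[2] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[3] D. Shin, B. Kang, I. Lee and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.

[4] M. Gao, Y. Wang and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689.

[5] C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

[6] J. Chevallier, E. Löcherbach and G. Ost. Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066.

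[7] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[8] Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[10] C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 1967.

[11] E. Abbe, A. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

[12] W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

[13] B. Steinsky. Asymptotic behaviour of the number of labelled essential acyclic digraphs and labelled chain graphs. *Graphs Combin.*, 2004.

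[14] R. Pemantle. A survey of random processes with reinforcement. *Probab. Surveys*, 2007.

[15] T. Verma and J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.

[16] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI, 1995.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

## Appendix A: Comparison with Markov Random Fields

For Ising models with couplings of order $1/k$, Santhanam and Wainwright [18] obtain a lower bound of order $k^2\log m$. It reflects the cost of detecting a weak edge, as does Theorem 3(c). Our cubic lower bounds compare graphs with the same skeleton, so they measure a difficulty specific to directed models.

## Appendix B: Proofs of Main Results

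### B.1 General bounds

**Proof of Theorem 1.** (a) Let $h(G)$ attain the minimum, and let a decoder have success probability $a$. If the data are drawn from $Q_{h(G)}^n$ instead, its success probability is some $a'\le|\mathcal H|/|\mathcal G|$, because the events $\{\zeta\in[G]\}$ are disjoint. Data processing gives

$$n\,\mathbb E\,{\rm KL}(P_G\|Q_{h(G)})\ge a\log(1/a')-\log2.$$

(b) We have

$$\Pr\{\zeta\in[G],\ \mathcal L\ge K\}\le\frac1{K|\mathcal G|}\sum_h\sum_{G:\,h\in\mathcal N(G)}Q_h^n\{\zeta\in[G]\}\le\frac{2|\mathcal H|}{K|\mathcal G|}.$$

(c) By Cauchy–Schwarz, $1/\mathcal L\le|\mathcal N(G)|^{-2}\sum_{h\in\mathcal N(G)}P_G^n/Q_h^n$. If $|\mathcal N(G)|\ge N$, Markov's inequality gives $P_G^n\{\mathcal L<K\}\le Ke^{n\chi}/N$. Take $K=\sqrt{Ne^{-n\chi}}$ in (b). ∎

**Proof of Lemma 1.** A topological order fails to be canonical exactly when some node was already available at an earlier step at which a larger label was taken. Let $p<t$ be the last position holding a label larger than that at position $t$, if there is one. The requirement on position $t$ is then that it has a parent in $[p,t-1]$. Each requirement involves only one parent set. For $t\le k+1$ the size limit is vacuous, and the requirement is met by the half of all subsets that contain $t-1$. ∎

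**Proof of Lemma 2.** In the setting of Lemma 1, call $t$ bad if $d_t\le1$ or $\pi_t=\pi_i\cup\{i\}$ for some $i<t$. There are at most $2t$ bad choices and at least $\binom{t-2}3$ allowed choices. Hence, for an absolute constant $t_1$, at least half of the graphs have no bad position beyond $t_1$.

In such a graph, delete all edges among the first $t_1$ nodes. The result is essential, and its roots are exactly those nodes. The map is at most $3^{t_1^2}$-to-one, which proves the first claim.

For the second, fix an order. At least $m/2$ nodes can choose their parents freely from $\lfloor w/2\rfloor$ candidates. With $k'=\min(k,\lfloor w/4\rfloor)$, each has at least $(\lfloor w/2\rfloor/k')^{k'}\ge e^{ck\log(ew/k)}$ choices. The essential case follows from the first claim. ∎

**Proof of Lemma 3.** For a non-root $j$, draw $s$ independent vectors. Each equals $W\,{\rm sign}(\beta_{ji})$ times the $i$th coordinate vector with probability $|\beta_{ji}|/W$, and is zero with the remaining probability. Their average $\tilde\beta_j$ is unbiased, so

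$$\mathbb E\,\mathbb E_G\langle\tilde\beta_j-\beta_j,X\rangle^2\le BW^2/s.$$

Fix a realization meeting this bound. For $s=0$ take $\tilde\beta_j=0$, which gives the bound $BW^2$.

The network with these weights and the same roots factorizes over $G$, so the chain rule gives the divergence bound. Each node is described either as a root or by a multiset of $s$ vectors out of $2w+1$. ∎

**Proof of Theorem 2.** In both ensembles the graphs are pairwise inequivalent. Take $s=\lfloor c_1k\rfloor$ in Lemma 3. For $c_1$ small and $w$ large, Lemma 2 gives

$$\log|\mathcal H|\le m\log2+c_1mk\log\frac{3ew}{c_1k}\le\tfrac12\log|\mathcal G|.$$

Theorem 1(a) now yields

$$1-p_{\rm err}\le C\,\frac{nm\gamma BW^2/k+1}{mk\log(ew/k)},$$

which is at most $1/2$ under the stated conditions. ∎

**Proof of Lemma 4.** The derivative of $\log\big(f(a)^x(1-f(a))^{1-x}\big)$ in $a$ is $g(a)(x-f(a))$, and the second derivative is bounded. The parent average of $j$ in $G$ is $A_j+(X_i-A_j)/d_j$. That of $i$ in $H$ is $A_i+(X_j-A_i)/(d_i+1)$. Apply Taylor's formula. ∎

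### B.2 Test functions

From here to the end of Appendix B, Assumption 2 is in force. Name the nodes in a topological order, and put

$$p_a=P_G(X_a=1\mid X_{\pi_a}),\qquad s_a=\frac{X_a-p_a}{p_a(1-p_a)}.$$

Generate $X$ by comparing independent uniform variables with the $p_j$. Let $X^{a,0}$ and $X^{a,1}$ be the results of forcing $X_a$ to $0$ and to $1$, using the same uniforms. Since $f$ increases, $X^{a,0}\le X^{a,1}$. Conditioning on the nodes before $a$ shows that, for every $F$,

$$\mathbb E_G[Fs_a]=\mathbb E\big[F(X^{a,1})-F(X^{a,0})\big].\tag{1}$$

Thus $\tau_{aj}:=\mathbb E_G[X_js_a]$ lies in $[0,1]$. It equals $1$ for $j=a$, and otherwise vanishes unless $j$ descends from $a$. For a non-root $j\ne a$,

$$\tau_{aj}=\mathbb E\big[f(\bar X^{a,1}_{\pi_j})-f(\bar X^{a,0}_{\pi_j})\big]\le\frac{\bar\lambda}{d_j}\sum_{b\in\pi_j}\tau_{ab}.\tag{2}$$

For distinct nonempty sets $S,S'$, define

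$$\alpha(S,S')=1-\frac{|S\cap S'|}{\max(|S|,|S'|)},\qquad T(S,S')=\begin{cases}S,&|S|<|S'|,\\ S\setminus S',&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For every nonempty $T$ there is a centered function $\psi_T$, depending only on the network on $T$ and its ancestors, with the following properties.*

*(i) $|\psi_T|\le C|T|$ and $\mathbb E_G\psi_T^2\le C|T|$. The quantity $\mathbb E_G[X_j\psi_T]$ equals $1$ for $j\in T$ and lies in $[0,\bar\lambda]$ otherwise.*

*(ii) If $\alpha=\alpha(S,S')$, $T=T(S,S')$ and $\rho=\rho(\alpha)$, then $\mathbb E_G[(\bar X_S-\bar X_{S'})\psi_T]\ge\alpha/2$, and*

$$\alpha\Big(\frac1\rho-\rho\bar\lambda-\frac{\rho L\alpha}2\Big)\le\mathbb E_G\Big[\frac{f(\bar X_S)-f(\bar X_{S'})}{f'(\bar X_S)}\,\psi_T\Big]\le\alpha\rho\Big(1+\frac{L\alpha}2\Big).$$

**Proof.** For $a\in T$ set recursively $h_a=1-\sum_{b\in T,\,b<a}h_b\tau_{ba}$, and let $\psi_T=\sum_{a\in T}h_as_a$. By (2) and induction on $j$,

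$$0\le\sum_{b\in T,\,b<j}h_b\tau_{bj}\le\bar\lambda.$$

So $h_a\in[1-\bar\lambda,1]$, and the values of $\mathbb E_G[X_j\psi_T]$ are as claimed. The $s_a$ are bounded martingale differences, which gives the rest of (i).

For (ii), write $D=\bar X_S-\bar X_{S'}=\alpha(U-U')$, where $U$ is a weighted average over $T$ and $U'$ is one over its complement. The first bound follows from (i).

Let $y=\bar X_S$ and $F(y,D)=\int_0^Df'(y-z)/f'(y)\,dz$. On the convex set $\{y,\,y-D\in[0,1],\ |D|\le\alpha\}$ we have $\partial_DF\in[1/\rho,\rho]$ and $|\partial_yF|\le\rho L\alpha^2/2$.

In passing from $X^{a,0}$ to $X^{a,1}$, the increments $\nabla U,\nabla U',\nabla y$ are nonnegative. Hence

$$\frac\alpha\rho\nabla U-\alpha\rho\nabla U'-\frac{\rho L\alpha^2}2\nabla y\le\nabla F\le\alpha\rho\nabla U+\frac{\rho L\alpha^2}2\nabla y.$$

Take expectations and sum with weights $h_a$. By (1) and (i), the three increments contribute $1$, at most $\bar\lambda$, and at most $1$, respectively. ∎

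### B.3 Typical graphs

Let $G$ be uniform on $\mathcal G_{m,k}$. Name nodes by canonical position, and consider only positions up to $k+1$. Put $\delta=1/2-\bar\lambda$.

We write $Y\prec b_t$, or $Y=O_\prec(b_t)$, if $\|Y\|_p\le C_{p,\eta}t^\eta b_t$ for all $p\ge1$ and $\eta>0$, uniformly in all other indices.

Given $t$, let $\ell=\lceil\log^6t\rceil$. For $j>t$ define

$$S_j=\pi_j\cap[t],\qquad u_j=|\pi_j\setminus[t]|,\qquad A_j=\bar X_{S_j},\qquad\xi_j=A_j-\bar X_{[t]},$$

$$Z_0=\frac{\sqrt{(1-2\lambda)t}}\sigma(\bar X_{[t]}-\mu),\qquad Z_j=\frac{\sqrt t}\sigma(\xi_j-\mathbb E_G\xi_j).$$

An average over an empty $S_j$ is read as the average over $[t]$.

**Lemma 6.** *Let $t_0\to\infty$. With probability $1-o(1)$, the graph $G$ is* typical, *meaning that the following hold for all $t\ge t_0$, with norms taken under $P_G$.*

*(i) $d_t-t/2\prec\sqrt t$ and $\bar X_{\pi_t}-\mu\prec t^{-1/2}$. For $a\le t$, $\sum_{b\le t}\tau_{ab}\prec t^{1/2-\delta}$.*

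*(ii) For $t<j\le6t$, $|S_j|-t/2\prec\sqrt t$. With $x=\min(j-1-t,40\ell)$, the number of parents of $j$ in $(t,t+x]$ is within $\ell^{2/3}/4$ of $x/2$.*

*(iii) For $i,j\in\{0\}\cup(t,6t]$, $Z_j\prec1$ and $\mathbb E_GZ_iZ_j=\mathbf 1[i=j]+O_\prec(t^{-\delta})$. For $j\ne0$,*

$$A_j=\mu+\frac\sigma{\sqrt t}\Big(Z_j+\frac{Z_0}{\sqrt{1-2\lambda}}\Big)+O_\prec(1/t).$$

**Proof.** We first prove the estimates with norms taken over both $G$ and $X$, given the canonical order.

Let $z_{ja}=1$ if $a\in S_j$ and $z_{ja}=-1$ otherwise. For $y\in\mathbb R^t$ and $S_j\neq\varnothing$,

$$\bar y_{S_j}-\bar y_{[t]}=\frac1{2|S_j|}\sum_{a\le t}z_{ja}(y_a-\bar y_{[t]}).$$

Lemma 1 and Hoeffding's inequality give the estimates of $d_t$ and $|S_j|$, and show that $|S_j|<t/4$ has probability $O(e^{-ct})$. Bonami's inequality then gives

$$\|\bar y_{S_j}-\bar y_{[t]}\|_p\le C_p|y|/t,\tag{3}$$

where $|y|$ is the Euclidean norm. This holds conditionally on the graph and the variables on $[t]$, so $y$ may depend on them. In particular $\xi_j\prec t^{-1/2}$.

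*The running sum.* Let $e_a=X_a-\mu$ and $N_t=\sum_{a\le t}e_a$. Then $N_{t+1}$ is the sum of two terms. The first, $N_t+f(\bar X_{[t]})-\mu$, has modulus at most $(1+\bar\lambda/t)|N_t|$. The second, $X_{t+1}-f(\bar X_{[t]})$, is bounded and has conditional mean $O(t^{-1/2})$ by (3). For even $p$ and large $t$, the binomial expansion and Young's inequality give

$$\begin{aligned}\mathbb EN_{t+1}^p&\le(1+\bar\lambda/t)^p\,\mathbb EN_t^p+C_pt^{-1/2}\,\mathbb E|N_t|^{p-1}+C_p(1+\mathbb EN_t^{p-2})\\&\le\Big(1+\frac{p(\bar\lambda+\delta/2)}t\Big)\mathbb EN_t^p+C_pt^{p/2-1}.\end{aligned}$$

Since $\bar\lambda+\delta/2<1/2$, it follows that

$$\mathbb EN_t^p\le C_pt^{p/2}.\tag{4}$$

Therefore $\bar X_{\pi_t}-\mu\prec t^{-1/2}$ and $p_t-\mu\prec t^{-1/2}$.

*Total effects.* Let $R_t=\sum_{b\le t}\tau_{ab}$, so $R_a=1$. The vector $(\tau_{ab})_{b\le t}$ has norm at most $\sqrt{R_t}$. By (2) and (3), for every $\eta>0$,

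$$\|R_{t+1}\|_p\le\Big(1+\frac{\bar\lambda}t\Big)\|R_t\|_p+\frac{C_p}t\|\sqrt{R_t}\|_p\le\Big(1+\frac{\bar\lambda+\eta}t\Big)\|R_t\|_p+\frac{C_{p,\eta}}t.$$

Hence $R_t\prec t^{\bar\lambda}=t^{1/2-\delta}$.

*Second moments.* Let $\Gamma=(\mathbb E_Ge_ae_b)_{a,b\le t}$. For $a<b$, the quantities $\mathbb E_Ge_b$, $\Gamma_{bb}-\sigma^2$ and $\Gamma_{ab}=\mathbb E_G[e_a(p_b-\mu)]$ are all $O_\prec(b^{-1/2})$. Thus

$$\|\Gamma\|_F\prec\sqrt t,\qquad{\rm tr}\,\Gamma=\sigma^2t+O_\prec(\sqrt t).$$

Applying (3) to $y_a=\mathbb E_Ge_a$ gives $\mathbb E_G\xi_j\prec1/t$. This proves the expansion of $A_j$.

Next, $\xi_j=t^{-1}\sum_az_{ja}e_a+O_\prec(1/t)$. The signs are independent of $\Gamma$, so Lemma 1 and Bonami's inequality yield

$$\mathbb E_G\xi_i\xi_j=t^{-2}z_i^\top\Gamma z_j+O_\prec(t^{-3/2})=\frac{\sigma^2}t\mathbf 1[i=j]+O_\prec(t^{-3/2}).$$

Split $e_a=(X_a-p_a)+(p_a-\mu)$. By (1), the first part contributes between $0$ and $R_t$ to $\mathbb E_G[e_aN_t]$. The second contributes $O_\prec(\sqrt{t/a})$. The vector $(\mathbb E_G[e_aN_t])_{a\le t}$ therefore has norm $O_\prec(t^{1-\delta})$, and (3) gives $\mathbb E_G[\xi_jN_t]\prec t^{-\delta}$.

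Finally, $p_{t+1}-\mu=\lambda(N_t/t+\xi_{t+1})+O_\prec(1/t)$, so

$$\mathbb E_GN_{t+1}^2=(1+2\lambda/t)\,\mathbb E_GN_t^2+\sigma^2+O_\prec(t^{-\delta}).$$

Since $2\lambda<1-\delta$, the solution is $\mathbb E_GN_t^2=\sigma^2t/(1-2\lambda)+O_\prec(t^{1-\delta})$. These estimates give (iii).

*Fixing the graph.* For each $t$ the lemma lists $O(t^2)$ estimates of the form $Y\prec b_t$. Fix an integer $p$. By Markov's inequality with a high moment, we can choose $C_p$ so that, with probability at least $1-2^{-p}/t_0$, all of them satisfy $\|Y\|_{L^p(P_G)}\le C_pt^{1/p}b_t$ for all $t\ge t_0$. Take a union bound over $p$.

The last assertion of (ii) fails for a given $(t,j)$ with probability at most $4e^{-c\ell^{1/3}}$, by Hoeffding's inequality. These probabilities sum to $o(1)$. ∎

For distinct $i,j\in(t,t+40\ell]$, put $r_j=X_j-f(A_j)$ and

$$Y_j=-\frac\lambda\sigma r_j(Z_j+\omega Z_0),\qquad Y_{ij}=g'(\mu)\sigma\,r_ir_j(Z_j-Z_i)+\frac{\lambda^2}\sigma(r_jZ_i-r_iZ_j).$$

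The statistic $Y_j$ measures $u_j$. The antisymmetric statistic $Y_{ij}$ measures the direction of an edge.

**Lemma 7.** *Let $G$ be typical and $t\ge t_0$. The variables $Y_j/\sqrt{\kappa_2}$ and $Y_{ij}/\sqrt{2\kappa_1}$, $i<j$, are bounded by $C\sqrt t$ and are orthonormal in $L^2(P_G)$ up to errors $O_\prec(t^{-\delta})$. Up to errors of the same order,*

$$\tfrac12t^{3/2}\,\mathbb E_GY_j=\kappa_2u_j,\qquad\tfrac12t^{3/2}\,\mathbb E_GY_{ij}=\kappa_1\ \text{ if }i\to j,\qquad t\,\mathbb E_Gr_ir_j=2\lambda\sigma^2\,\mathbf 1[i,j\text{ adjacent}].$$

**Proof.** Boundedness is immediate. Given $X_{[t]}$, compare the law of the nodes in $(t,t+40\ell]$ with the product of the laws ${\rm Bernoulli}(f(A_j))$. The density is

$$\prod_j\Big(1+\frac{r_j(p_j-f(A_j))}{v(A_j)}\Big)=1+\sum_{i\to j,\ i>t}\frac{g(A_j)}{d_j}\,r_j\big(r_i+f(A_i)-A_j\big)+O(\ell^4/t^2).$$

In particular it is $1+O(\ell^2/t)$. Under the product law the $r_j$ are independent and centered, with variances $v(A_j)=\sigma^2+O_\prec(t^{-1/2})$. With Lemma 6(iii), this gives the orthonormality.

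The density also gives, for $i<j$,

$$\mathbb E_G[r_j\mid X_{[t]}]=\frac{f'(A_j)}{d_j}\sum_{b\in\pi_j\setminus[t]}\big(f(A_b)-A_j\big)+O_\prec(t^{-2}),$$

$$\mathbb E_G[r_ir_j\mid X_{[t]}]=\mathbf 1[i\to j]\,\frac{g(A_j)v(A_i)v(A_j)}{d_j}+O_\prec(t^{-2}).$$

By Lemma 6, $1/d_j=2/t+O_\prec(t^{-3/2})$ and

$$f(A_b)-A_j=\sigma t^{-1/2}(\lambda Z_b-Z_j-\omega Z_0)+O_\prec(1/t).\tag{5}$$

These give the means of $Y_j$ and $r_ir_j$. For $i\to j$, they also show that the second term of $Y_{ij}$ has leading mean $2t^{-3/2}\lambda^4$.

For the first term of $Y_{ij}$, linearize $g(A_j)v(A_i)v(A_j)$ at $(\mu,\mu)$, with error $O_\prec(1/t)$. The constant contributes nothing, because $\mathbb E_G(Z_j-Z_i)=0$. The coefficient of $A_j$ exceeds that of $A_i$ by $g'(\mu)\sigma^4$. The leading mean is therefore $2t^{-3/2}g'(\mu)^2\sigma^6$. In both terms the error is $O_\prec(t^{-3/2-\delta})$. ∎

### B.4 Lower bounds in Theorem 3

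By Lemma 2, a probability that tends to zero on $\mathcal G_{m,k}$ also does so on $\widetilde{\mathcal G}_{m,k}$. We therefore need not treat essential DAGs separately, here or in B.5.

The reference laws will be the $P_H$, with $H$ in the ensemble. If $\Lambda=\log(P_G/P_H)$ is bounded by a constant, then $\mathbb E_Ge^{-\Lambda}=1$ implies

$$\mathbb E_Ge^\Lambda=\mathbb E_G[e^\Lambda+e^{-\Lambda}-1]\le1+C\,\mathbb E_G\Lambda^2.\tag{6}$$

**The bound $k^2\log m$ in (a) and (c).** Consider a position $t>m/2$ in Lemma 1, and let $k'=\min(k,\lfloor(t-1)/2\rfloor)\ge k/5$. The number of allowed parent sets of size $d$ is nondecreasing for $0\le d\le k'$. Hence $d_t\ge k/10$ with probability at least $1/2$, independently over $t$. The same holds below the top layer of a layered graph. With probability $1-o(1)$, at least $m/8$ nodes have such an in-degree.

Let $\mathcal N(G)$ consist of the graphs obtained by deleting one edge into such a node. Equivalent graphs have the same skeleton, so the multiplicity condition of Theorem 1 holds. Each deletion has $|\Lambda|\le C/k$. By (6), Theorem 1(c) applies with $\chi=C/k^2$ and $N=m/8$.

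**The bound $k^3\log m$ in (d).** Reducing $k$ by a constant factor if needed, assume $k\le m/2$. Put a complete DAG on $[k]$, ordered naturally. Form $N=\lfloor(m-k)/2\rfloor$ disjoint pairs $(i,j)$ from the remaining nodes. Give $i$ the parents $[k-1]$ and give $j$ the parents $[k-2]\cup\{k\}$. Then join $i$ and $j$ in either direction.

The resulting $2^N$ graphs are pairwise inequivalent, because of the v-structures $i\to j\leftarrow k$. The proof of (4) applies to the complete DAG, so $A_i-\mu$ and $A_j-\mu$ have second moments $O(1/k)$.

In Lemma 4 both denominators equal $k$, and the numerators differ by $O(|A_i-\mu|+|A_j-\mu|)$. Thus $\mathbb E\Lambda^2\le C/k^3$ under either orientation. Apply Theorem 1(c) to this ensemble, with $\mathcal N(G)$ the $N$ single reversals and $\chi=C/k^3$.

**The sharp bound in (a).** We may take $n=\lfloor(1-\varepsilon)k^3\log k/\kappa\rfloor$. Fix a small $\eta>0$. For even $t\in[(1-\eta)k,k-2]$, put $i=t+1$ and $j=t+2$. Call $t$ *usable* if

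$$i\to j,\qquad|d_j-d_i|\le\eta\sqrt k,\qquad|S_i\triangle S_j|\ge2.$$

For uniform parent sets, these conditions together with $t\in\pi_i$ have probability at least $c_\eta$, by the central limit theorem. By Lemma 1, the same lower bound holds here, independently over $t$. So with probability $1-o(1)$, $G$ has at least $c_\eta k$ usable positions and is typical with $t_0=\lfloor k/2\rfloor$. Let $\mathcal N(G)$ consist of the reversals of $i\to j$ at usable positions. They lie in $\mathcal G_{m,k}$, since $i,j$ are consecutive and at most $k$.

To check multiplicity, suppose that distinct $G_1,G_2$ both give $H$. They do so by reversing different edges; let that of $G_1$ be $i\to j$. For each $z\in S_i\triangle S_j$, the triple $\{z,i,j\}$ is a v-structure in exactly one of $G_1$ and $H$. At least one such triple does not contain the edge reversed in $G_2$, and there $G_2$ agrees with $H$. Hence $G_1$ and $G_2$ are inequivalent.

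Fix a typical $G$ with at least $c_\eta k$ usable positions. At a usable $t$, Lemma 4 and (5) give $|\Lambda|\le C/k$ and

$$\Lambda=g(\mu)r_ir_j\Big(\frac1{d_j}-\frac1{d_i+1}\Big)+2t^{-3/2}(Y_{ij}+Y_j-Y_i)+O_\prec(t^{-2}).$$

By Lemma 7, $\mathbb E_G\Lambda^2\le(8\kappa+C\eta+o(1))/k^3$. For $\eta$ small, this means $n\mathbb E_G\Lambda^2/8\le(1-\varepsilon/2)\log k$.

Let $\Lambda_n$ and $\Sigma_t$ be the sums over the samples of $\Lambda$ and of $\mathbb E_G[\Lambda^2\mid X_{[t]}]$. The variance of $\Sigma_t$ is $O(k^{-2}\log k)$. With probability $1-o(1)$, therefore, $\Sigma_t\le n\mathbb E_G\Lambda^2+1$ at every usable $t$.

Condition on the data for $[t]$, and suppose that this inequality holds at $t$. For one sample the conditional expectation of $e^{-\Lambda}$ is $1$. Taylor expansion then gives, with all expectations conditional,

$$\mathbb Ee^{-\Lambda/2}=1-\big(\tfrac18+O(1/k)\big)\mathbb E\Lambda^2,\qquad\mathbb E[\Lambda e^{-\Lambda/2}]=O(1/k)\,\mathbb E\Lambda^2.$$

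Tilt the conditional law by $e^{-\Lambda_n/2}$. The normalizing constant is $e^{-(1+o(1))\Sigma_t/8}$. Under the tilted law, $\Lambda_n$ has mean $o(1)$ and variance $O(\log k)$. The event $|\Lambda_n|\le C\sqrt{\log k}$ thus has tilted probability at least $1/2$. Its untilted conditional probability is at least

$$\tfrac12\exp\big(-C\sqrt{\log k}-(1+o(1))\Sigma_t/8\big)\ge k^{-1+\varepsilon/3}.$$

This event depends only on the data for $[t+2]$. Reveal the nodes in order, and count the usable $t$ at which either the event occurs or the bound on $\Sigma_t$ fails. The count dominates a binomial variable of mean at least $c_\eta k^{\varepsilon/3}$. Hence, with probability $1-o(1)$,

$$\mathcal L\ge k^{\varepsilon/4}e^{-C\sqrt{\log k}}\to\infty.$$

Theorem 1(b) gives $p_{\rm err}\to1$. ∎

### B.5 Proof of Theorem 3(b)

Take $t_0=\lceil\log\log m\rceil$ and fix a typical $G\in\mathcal G_m$. The decoder reconstructs $G$ in canonical order. At stage $t$ it knows the network on $[t]$, and hence the law of $X_{[t]}$. It suffices to find every $j>t$ with $u_j=0$, together with $S_j$, and append the one with the smallest label.

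All error events below are defined from the true graph, so the same data can be used at every stage.

**Stages $t<t_0$.** Condition (R) identifies the roots from their empirical means. Every configuration of $X_{[t]}$ has probability $m^{-o(1)}$. So with probability $1-o(1)$, all the probabilities $P_G(X_j=1\mid X_{[t]}=x)$ are estimated within $m^{-5/4}$.

For a non-root $j$, the value at $x=(1,\dots,1)$ is $f(1)$ if $u_j=0$, and at most $f(1)-c/m$ otherwise. When $u_j=0$, changing $x_a$ to $0$ lowers this value by at least $c/m$ if $a\in\pi_j$, and leaves it unchanged otherwise. This completes these stages.

**Stages $t\ge t_0$.** We use the following statistics.

- $X_js_a$ for $a\le t<j$, and $r_ir_j$ and $Y_j$ for $i,j\in(t,t+40\ell]$. These have variance $O(1)$ and modulus $O(\sqrt t)$.
- $X_j\psi_{[t]}$ for $j>t$, and $F_j:=(f(A_j)-X_j)\psi_{S_j}/f'(A_j)$ for $t<j\le6t$. These have variance and modulus $O(t)$.

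Over all stages there are $O(m^3)$ of them. By Bernstein's inequality, with probability $1-o(1)$ every empirical mean of the first kind is accurate to $Ct^{-3/2}$, and every one of the second kind to $C/t$. Assume this event.

*Step 1: discard distant nodes.* Let $\alpha_j=u_j/d_j$. Linearize $f(\bar X_{\pi_j})$ at $\mu$. Lemmas 5(i) and 6(i), with Cauchy–Schwarz for the remainder, give

$$\lambda(1-\alpha_j)-O_\prec(t^{-1/2})\le\mathbb E_G[X_j\psi_{[t]}]\le\lambda(1-\alpha_j/2)+O_\prec(t^{-1/2}).$$

Keep $j$ if the empirical mean is at least $\lambda-t^{-(1-\delta)/2}$. Every node with $u_j\le\ell$ is kept. A kept node has $\alpha_j=O(t^{-(1-\delta)/2})$, so $d_j\le2t$ and $j\le6t$. By Lemma 6(ii), both $u_j$ and $d_j-t/2$ are then $O(t^{(1+\delta)/2})$.

*Step 2: find $S_j$ for each kept node.* The laws of $X^{a,0}$ and $X^{a,1}$ have bounded densities with respect to $P_G$. For any $\eta>0$, both parent averages in (2) are therefore within $t^{-1/2+\eta}$ of $\mu$, outside an event of probability $O_\eta(t^{-2})$. Their difference is nonnegative, so

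$$\tau_{aj}=\frac{\lambda+O_\prec(t^{-1/2})}{d_j}\sum_{b\in\pi_j}\tau_{ab}+O_\prec(t^{-2}).$$

By Lemma 6(i), the sum is $O_\prec(t^{1/2-\delta})$. By (2), each term with $b>t$ is $O_\prec(t^{-1/2-\delta})$. The bounds from Step 1 now give

$$\frac t{2\lambda}\tau_{aj}=\mathbf 1[a\in S_j]+\sum_{b\in S_j,\ b>a}\tau_{ab}+O_\prec(t^{-\delta/2}).$$

The decoder knows $\tau_{ab}$ for $b\le t$, and estimates the left side within $o(1)$. Rounding for $a=t,t-1,\dots,1$ recovers $S_j$. It can now evaluate $A_j$, $Z_j$, $r_j$ and $\psi_{S_j}$.

*Step 3: restrict to a short window.* Since $\alpha_j=o(1)$, Lemma 5(ii) applied to $(S_j,\pi_j)$ gives

$$u_j/2\le t\,\mathbb E_GF_j\le5u_j.$$

This also holds when $u_j=0$. Let $J$ be the kept nodes for which the empirical mean of $tF_j$ is at most $6\ell$. Then $J$ contains every node with $u_j\le\ell$, and its members have $u_j\le13\ell$. By Lemma 6(ii),

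$$(t,t+\ell]\cap[m]\subseteq J\subseteq(t,t+40\ell].$$

By Lemma 7, the empirical means of $r_ir_j$ reveal the skeleton on $J$. Those of $Y_j$ give estimates $\hat u_j=u_j+O(1)$.

If the estimates at the two ends of an edge differ by more than $\ell^{2/3}$, direct it toward the larger one. Lemma 6(ii) shows that this is correct. Put

$$J_0=\{j\in J:\hat u_j\le\ell/4\},\qquad J_1=\{j\in J:\hat u_j\le\ell^{2/3}\}.$$

The same lemma gives $J_0\subseteq(t,t+\ell]$. All parents of a node in $J_0$ therefore lie in $[t]\cup J$. Every node with $u_j=0$ lies in $J_1$, so it remains only to orient the edges that meet $J_1$.

*Step 4: orient the remaining edges.* Give each edge in $J$ a reference direction $(i,j)$. Form a vector $\hat y$ from the empirical means of $Y_{ij}/\sqrt{2\kappa_1}$ for these edges and of $Y_j/\sqrt{\kappa_2}$ for $j\in J_0$, each multiplied by $t^{3/2}/2$.

For an orientation $O$ of the skeleton on $J$, define $y(O)$ as follows. Its edge coordinates are $\pm\sqrt{\kappa_1/2}$, with the plus sign when $O$ agrees with the reference direction. Its node coordinates are $\sqrt{\kappa_2}$ times the in-degrees in $O$. By Lemma 7, the population value of each coordinate of $\hat y$ is that of $y(G)$, up to $O_\prec(t^{-\delta})$.

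Choose $O$ to minimize $|\hat y-y(O)|^2$ among all orientations consistent with Step 3. Cycles are allowed.

Suppose that a connected component $\mathcal R$ of wrongly oriented edges meets $J_1$. Let $x$ be the change in $y(G)$ caused by reversing $\mathcal R$. Different components affect different coordinates, and any one can be corrected on its own. Minimality therefore implies

$$\langle\hat y-y(G),x\rangle\ge|x|^2/2.\tag{7}$$

The edge coordinates contribute $2\kappa_1|\mathcal R|$ to $|x|^2$. There are two cases.

- All nodes of $\mathcal R$ lie in $J_0$. In its true orientation $\mathcal R$ is acyclic, so it has a source and a sink. Both change in-degree, which contributes at least $2\kappa_2$.
- Some node of $\mathcal R$ lies outside $J_0$. Along each edge of $\mathcal R$, the estimate $\hat u$ changes by at most $\ell^{2/3}$. Hence $|\mathcal R|\ge\ell^{1/3}/5$.

In both cases, for large $m$,

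$$|x|^2/2\ge\kappa+\kappa_1(|\mathcal R|-1)/2.\tag{8}$$

We bound (7) unconditionally, for each possible $\mathcal R$ and each possible choice of its nodes in $J_0$ that satisfy (8). There are at most $(C\ell^2)^r$ such choices with $|\mathcal R|=r$.

The dimension of $x$ and its norm are polylogarithmic in $t$. By Lemma 7, the combination of normalized statistics in direction $x/|x|$ has single-sample variance at most $1+o(1)$ and modulus $t^{1/2+o(1)}$. Event (7) requires its empirical mean to deviate by $(1-o(1))|x|t^{-3/2}$. Bernstein's inequality bounds this probability by

$$\exp\Big(-(1-o(1))\frac{n|x|^2}{2t^3}\Big)\le m^{-(1+\varepsilon/2)(1+c(r-1))}.$$

Summing over all choices, all $r\ge1$ and all $t\le m$ gives $O(m^{-\varepsilon/2}\log^{12}m)$. Thus every stage succeeds with joint probability $1-o(1)$, and the decoder returns $G$. ∎

### B.6 Upper bounds in Theorem 3(c) and (d)

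**Known order.** Let $p_S=f(\bar X_S)$ and $p_\varnothing=q$. For each $j$, choose the set $S$ of at most $k$ earlier nodes that minimizes the empirical mean of $(X_j-p_S)^2$.

For $S\ne\pi_j$, put $D=p_S-p_{\pi_j}$ and $r=|S\triangle\pi_j|$. If both sets are nonempty, apply the first bound in Lemma 5(ii) with the larger set first. Then $|T|\ge r/2$ and $\alpha\ge|T|/k$. Cauchy–Schwarz and $\min f'>0$ give $\mathbb E_GD^2\ge cr/k^2$. If one set is empty and the other is $T$, Lemma 5(i) gives ${\rm Var}(\bar X_T)\ge c/|T|$, which implies the same bound.

The squared loss of $S$ exceeds that of $\pi_j$ by $D^2-2(X_j-p_j)D$. By Hoeffding's lemma, applied conditionally on the earlier nodes, $S$ does at least as well as $\pi_j$ with probability at most

$$(\mathbb E_Ge^{-D^2/2})^n\le e^{-cnr/k^2}.$$

The total error is at most $m\sum_{r\ge1}m^re^{-cnr/k^2}$, which is $o(1)$ when $n\ge Ck^2\log m$.

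**Unknown order.** By (C), $c_0:=1/\rho(1)-\rho(1)(\bar\lambda+L/2)$ is positive. Find the roots using (R), and maintain an ancestral set $\mathcal A$ whose network is known.

Consider $j\notin\mathcal A$ and a nonempty $S\subseteq\mathcal A$ with $|S|\le k$. Accept $(j,S)$ if, for every nonempty $S'\ne S$ with $|S'|\le k$, the empirical mean of

$$\frac{f(\bar X_S)-X_j}{f'(\bar X_S)}\,\psi_{T(S,S')}$$

is below $c_0\alpha(S,S')/2$. The statistic is available because $T(S,S')\subseteq\mathcal A$. Append any accepted node with its parent set, and repeat.

If $S=\pi_j$, all these statistics have mean zero. If $S\ne\pi_j$ consists of non-descendants of $j$, the statistic with $S'=\pi_j$ has mean at least $c_0\alpha$, by Lemma 5(ii). A mistake thus requires a deviation of $c_0\alpha/2$ for a pair in which one of the two sets is $\pi_j$.

With $r=|S\triangle S'|$ we have $\alpha\ge r/(2k)$. The variance and modulus of the statistic are $O(k)$, so the deviation has probability at most $e^{-cnr/k^3}$. A union bound gives $2m\sum_{r\ge1}m^re^{-cnr/k^3}=o(1)$ when $n\ge Ck^3\log m$.

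Outside this event, exactly the true pairs with $\pi_j\subseteq\mathcal A$ are accepted. Such a pair exists until $\mathcal A=[m]$. ∎

## Appendix C: Proofs of Results for Commonly Used Bayesian Networks

**Proof of Proposition 1.** Let $X_j$ be the sum modulo $2$ of its parents and an independent ${\rm Bernoulli}(1/4)$ noise bit. The map from the noise to $X$ is linear and invertible. For nonempty $F$, the parity of $X_F$ is therefore a sum of one or more distinct noise bits. It is a single bit exactly when $F=\{j\}\cup\pi_j$ for some $j$.

Hence $\mathbb E(-1)^{\sum_{a\in F}X_a}$ equals $1/2$ for these sets and is at most $1/4$ for all others. By Hoeffding's inequality and a union bound over $|F|\le k+1$, they are all identified from $Ck\log(em/k)$ samples. They determine $G$: repeatedly take one of them with exactly one unplaced element, and place that element with the others as its parents. ∎

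**Verification of Assumption 1.**

- *Gaussian.* Cauchy–Schwarz gives $W^2=1/2$, and $\gamma=1/\varsigma^2$. Induction gives $B=\nu^2+\varsigma^2$, because $W^2B+\varsigma^2/2\le B$.
- *Logistic.* The log-partition function has second derivative at most $1/4$, so $\gamma=1/8$ and $B=1$.
- *Noisy-OR.* Take weights $1/d_j$, so $W=B=1$, and extend $f$ continuously by constants outside $[0,1]$. The Bernoulli bound ${\rm KL}\le(p-p')^2/(p'(1-p'))$ gives a finite $\gamma$ depending on $\theta$.

**Verification of Assumption 2, (R) and (C).** Both links are concave and increasing on $[0,1]$. Let $q_*=(1-q)f(0)+qf(1)$. If $q_*>q$, the chord bound and induction show that every non-root has mean at least $q_*$. If $f(q)<q$, Jensen's inequality and induction show that every non-root has mean at most $f(q)$. Either inequality implies (R).

For noisy-OR networks, $\bar\lambda=\theta\log(1/\theta)\le1/e$. The first inequality reads $(1-\theta)^2>\theta^3$, which holds for $\theta\le0.56$. The second reads $\theta+\theta^{1+\theta}>1$, which holds for $\theta\ge0.58$. Since $L=0$ and $\rho(1)=1/\theta$, condition (C) becomes $\log(1/\theta)<\theta$, which holds for $\theta\ge0.58$.

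For logistic networks with equal weights, $f(x)=(1+e^{-Wx})^{-1}$ and $\bar\lambda=W/4$. Here $q=f(0)$, so $q_*>q$. Finally, $\rho(1)=\cosh^2(W/2)$ and $L=W^2/2$, so the left side of (C) is below $0.81$ for $W\le1$. ∎
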